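# The Price of Hidden Cracks: Lower Bounds for Bandit Convex Optimization on Every Convex Body and at High Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Rajaraman and Han proved that stochastic bandit convex optimization on the Euclidean ball has expected regret $\Omega(n\wedge\sqrt d\,n^{3/4}\wedge d^{4/3}\sqrt n)$. We strengthen this theorem in three ways. First, the bound holds on every convex body, and for Lipschitz losses in every norm, at all horizons and with a universal constant. Second, for $n\ge d^{13/3}$ and $e^{-d}\le\delta\le1/100$, the regret at confidence $1-\delta$ is
$$\Omega\Big(d^{4/3}\sqrt n\,\big(\log(1/\delta)/\log d\big)^{1/6}\Big)$$
on every convex body. This is polynomially larger than earlier bounds when $\log(1/\delta)=d^\gamma$ with $0<\gamma<1$. Third, on the Euclidean ball and at long horizons, smooth strongly convex losses of condition number $\kappa$ force expected regret $\Omega(d\sqrt n\,(\sqrt\kappa\wedge d^{1/3}))$.

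Each hard loss is the maximum of a linear signal, a hidden tube and a fence. Milman's quotient-of-subspace theorem lets us place these inside an arbitrary body. A thin random crack in the fence produces the dependence on $\delta$.

## 1 Introduction

Let $K\subset\mathbb R^d$ be a known convex body and $f$ an unknown convex loss on $K$. In round $t$ the learner picks $a_t\in K$ and sees
$$r_t=f(a_t)+Z_t,\qquad Z_t\overset{\text{i.i.d.}}\sim N(0,1).$$
Let $\mathcal H_t$ be generated by the learner's random seed and the first $t$ rounds. The action $a_t$ is $\mathcal H_{t-1}$-measurable, and the final output $\hat a\in K$ is $\mathcal H_n$-measurable. The regret is
$$R_n=\sum_{t=1}^n\big(f(a_t)-\min_Kf\big).$$

Write $\mathcal F(K)$ for the continuous convex functions from $K$ to $[0,1]$. When $K=-K$, we also require them to be $1$-Lipschitz in the norm whose unit ball is $K$.

Rajaraman and Han [13] separated this problem from linear bandits. On the Euclidean ball, they showed that accuracy $\varepsilon$ takes order $d^2\varepsilon^{-4}\wedge d^{5/2}\varepsilon^{-2}$ queries, and that long horizons force expected regret of order $d^{4/3}\sqrt n$. We show that no convex body escapes these bounds, and that a demand for high confidence multiplies them.

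In both theorems below, $c,C>0$ are universal, $d\ge C$, $K\subset\mathbb R^d$ is any convex body, $0<\delta\le1/100$, and
$$s=\min\{\log(1/\delta),\,d\}.$$

**Theorem 1 (Estimation Lower Bound).** *Let $0<\varepsilon\le c$ and*
$$n\le c\min\Big\{\frac{d^2}{\varepsilon^4},\frac{d^{5/2}}{\varepsilon^2}\Big\}+c\min\Big\{\frac{ds}{\varepsilon^4},\frac{d^{5/2}}{\varepsilon^2}\sqrt{\frac{s}{\log d}}\Big\}.$$
*For every learner that makes $n$ queries, some $f\in\mathcal F(K)$ satisfies $\mathbb P_f\big(f(\hat a)-\min_Kf\ge\varepsilon\big)>\delta$.*

**Theorem 2 (Regret Lower Bound).** *For every $n\ge1$ and every learner, there is $f\in\mathcal F(K)$ such that, with probability greater than $\delta$,*
$$R_n\ge c\min\big\{n,\ \sqrt d\,n^{3/4},\ d^{4/3}\sqrt n\big\}+c\min\Big\{n,\ (ds)^{1/4}n^{3/4},\ d^{4/3}\Big(\frac s{\log d}\Big)^{1/6}\sqrt n\Big\}.$$

Taking $\delta=1/100$ gives lower bounds in expectation on every body. Taking $K$ to be the Euclidean ball as well recovers the two main theorems of [13]. Theorem 11 treats smooth, strongly convex losses.

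### 1.1 Related Work

One-point gradient descent has regret $O(\sqrt d\,n^{3/4})$ on the ball [4]. Second-order methods reach $\widetilde O(d^{3/2}\sqrt n)$ for a fixed loss [5, 8] and also against an adversary [1, 11]. He and Zhang [7] obtain $\widetilde O(d\sqrt{(d+\log(1/\delta))n})$ at confidence $1-\delta$. Nguyen and Do [12] report recent upper bounds for a fixed loss on the ball with dimension exponents $17/12$ and about $1.408$.

The classical lower bound is $d\sqrt n$ [3, 16]. For a fixed loss, the two closest results are [13] and [7]. The first concerns the Euclidean ball and $\mathbb R^d$, in expectation. The second, sharpening [11], gives
$$\Omega\big(n\wedge(ds)^{1/4}n^{3/4}\wedge d\sqrt{sn}\big)$$
on every body, and removes the middle term on the $\ell_1$ ball. Nguyen and Do [12] vary the norm that defines the tube of [13], and their exponents are at most $4/3$. The constant-confidence bound $\widetilde\Omega(d^{3/2}\sqrt n)$ of [11] is for adversarial losses.

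At constant confidence, Theorem 2 improves the general-body bound of [7] by a factor between $d^{1/4}$ and $d^{1/3}$ for all $n\ge d^2$. Rescaling the construction of [13] by John's theorem does not give this. That route loses a power of $d$ in the slope of the loss, and reaches $d^{4/3}\sqrt n$ only at polynomially longer horizons.

At long horizons, [7] and [13] together give $(d^{4/3}+d\sqrt s)\sqrt n$. Theorem 2 exceeds this even on the ball. For example, at $s=d^{2/3}$ the exponent of $d$ rises from $4/3$ to $13/9$.

We borrow three ideas. The hidden tube and its analysis through posterior Fisher information come from [13]; Lemma 5 adapts that analysis. A hard maximum with an offset is used in [12]. Hiding a minimizer along a thin random direction appears in [2], and is used for high-probability bounds in [11].

### 1.2 Structure and Interpretation of the Lower Bound

This subsection is informal. Split a Euclidean action as $a=(x,y)$. Up to constants and scaling, the loss is
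$$\varepsilon\cdot\max\big\{\underbrace{-\langle u,x\rangle}_{\text{signal}},\ \underbrace{\lambda|Wx-y|-1}_{\text{tube}},\ \underbrace{\lambda(|a|-1)}_{\text{fence}}\big\},$$
where $W$ and $u$ are hidden.

*The tube.* Learning $W$ takes $d^3/(\varepsilon\lambda)^2$ queries and costs regret $d^3/(\varepsilon\lambda)$. Without $W$, the learner sees the signal only at amplitude $1/\lambda$. After $\ell\lambda^2d^2/\varepsilon^2$ queries, its error on $u$ is still of order $\ell^{-1/2}$.

*The crack.* Draw $h\sim N(0,I/k)$ with $k\asymp\log d$, and cut a thin opening in the fence towards $v=(h,Wh)$. Almost no query notices it. If $\langle u,h\rangle\ge1/2$, then $v$ is much better than every point inside the fence. The error on $u$ leaves room to shift $h$ by a vector of length $\sqrt\ell$, making the crack useful while keeping it unnoticed. Such a shift has probability about $e^{-k\ell}$.

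Confidence $1-e^{-s}$ therefore requires $\ell\gtrsim s/\log d$, unless the learner pays for $W$. The two options balance at $\lambda^4=d/\ell$ for estimation and at $\lambda^3=d/\ell$ for regret.

*General bodies.* Some linear image of $K$ has a nearly Euclidean section of proportional dimension. We extend each branch from that section by infimal convolution. A query off the section then behaves like a query at an unknown nearby point. The extra information it yields is controlled by its distance to the section, and the learner pays for that distance in regret.

**Proof Organization.** Section 2 builds the hard family, states the main lemmas and derives Theorems 1 and 2. Section 3 proves the lemmas. Section 4 covers tightness, smooth losses and open questions. Appendix A checks the deterministic properties of the family.

## 2 Proof of Main Results

**Notation.** We write $|\cdot|$ for a Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The constants $c,C$ may change between lines, while subscripted constants are fixed. The block dimension $m$ is at least a large universal constant.

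**A Euclidean Core.** The following lemma is all that we use about $K$.

**Lemma 3 (Euclidean core).** *Let $m=\lfloor d/8\rfloor$. After a translation, which is unnecessary if $K=-K$, the origin is interior to $K$ and the following holds. There are a linear surjection $T:\mathbb R^d\to X$, a subspace $V\subseteq X$ of dimension $2m$, and a Euclidean norm on $V$ with unit ball $\mathbb B_V$, such that*
$$\mathbb B_V\subseteq TK,\qquad T(K-K)\cap V\subseteq C_0\mathbb B_V.$$

Identify $V$ with $\mathbb R^m\times\mathbb R^m$. Let $p$ be $C_0$ times the Minkowski functional of $TK$. It is sublinear but need not be symmetric. The second inclusion gives
$$|b-b'|\le\max\{p(a-b),\,p(a-b')\}\qquad(a\in X,\ b,b'\in V).\tag{1}$$
Put $\varrho(a)=\min_{b\in V}p(a-b)$, and let $\Pi a$ be the minimizer of least Euclidean norm. Extend a convex $1$-Lipschitz function $\phi$ from $V$ to $X$ by
$$\phi^\uparrow(a)=\min_{b\in V}\{\phi(b)+2p(a-b)\}.$$

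**The Hard Family.** Let $\theta=(W,u)$ have independent entries
$$W_{ii'}\sim N(0,1/m),\qquad u_i\sim N(0,1/(64m)),\qquad 1\le i,i'\le m.$$
Let $\bar W$ be the Frobenius projection of $W$ onto $\{\|\cdot\|_{\rm op}\le3\}$, and $\bar u$ the projection of $u$ onto $\{|\cdot|\le1/4\}$. Neither projection has any effect on the open set
$$\mathcal G=\{\|W\|_{\rm op}<3,\ |u|<1/4\}.$$
Gaussian concentration gives $\mathbb P(\mathcal G^c)\le2e^{-m/2}$.

For $b=(b^1,b^2)\in V$, set
$$\phi_u(b)=-\langle\bar u,b^1\rangle,\qquad\phi_W(b)=\tfrac14|\bar Wb^1-b^2|,\qquad N=|\cdot|^\uparrow.$$
The function $N$ is sublinear, so it is the maximum of the linear functionals $\omega\le N$. Fix a measurable choice of such a functional $\omega_a$ with $\omega_a(a)=N(a)$. For $v\in V$ and $\lambda\ge1$, define
$$N_v(a)=\max_{\omega\le N}\big\{\omega(a)-(\omega(v)-\tfrac12)_+\big\},$$
$$G_{\theta,v}(a)=\max\big\{\phi_u^\uparrow(a),\ \lambda\phi_W^\uparrow(a)-1,\ 2\lambda(N_v(a)-1)\big\}.\tag{2}$$
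Since $N_0=N$, the function $G_\theta=G_{\theta,0}$ has no crack.

Attach to each $a\in X$ the *features* $(x,y,\varrho)$. They equal $(\Pi a,\varrho(a))$ if $N(a)<3$, and $(0,0,0)$ otherwise. Also put $\chi(a)=x\mathbf 1\{N(a)<1\}$. None of these depends on $\theta$.

**Lemma 4 (Properties of the family).** *The features satisfy $|x|+\varrho\le3$ and $|\chi(a)|\le1$. Moreover:*

*(a) $G_{\theta,v}$ is convex, $-1\le G_{\theta,v}\le4\lambda p$, and $G_{\theta,v}(a)-G_{\theta,v}(a')\le4\lambda p(a-a')$.*

*(b) $G_\theta(a)\ge-\langle\bar u,\chi(a)\rangle\ge-\frac14$ and $\min_{\mathbb B_V}G_\theta\le-|\bar u|/4$. On $\mathcal G$, also $G_\theta(a)\ge\frac\lambda4(|Wx-y|+\varrho)-1$.*

*(c) $G_\theta(a)$ is $2\lambda$-Lipschitz in $W$ and $6$-Lipschitz in $u$. Almost everywhere on $\mathcal G$, every orthogonal projection $Q$ satisfies*
$$\|\nabla_WG_\theta(a)Q\|_F\le\lambda(|Qx|+\varrho)+1,$$
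$$|Q\nabla_uG_\theta(a)|\le|Qx|\,\mathbf 1\{|Wx-y|\le20/\lambda\}+8/\lambda.$$

*(d) $0\le G_\theta(a)-G_{\theta,v}(a)\le2\lambda|v|$, and the difference is zero if $\omega_a(v)\le\frac12$. If $v=(h,\bar Wh)$ and $\langle\bar u,h\rangle\ge\frac12$, then $G_{\theta,v}(v)\le-\frac12$.*

Choose $D\ge1$ and $\varepsilon>0$ with
$$5C_0\varepsilon\lambda D\le1.\tag{3}$$
By (a), the loss $a\mapsto\varepsilon(1+G_{\theta,v}(DTa))$ belongs to $\mathcal F(K)$. From now on we record each action through its image under $DT$. Actions then lie in $\mathcal A=D\,TK\supseteq D\mathbb B_V$. After subtracting a known constant, the learner observes $\varepsilon G_{\theta,v}(a_t)+Z_t$.

We treat regret and estimation together, using $j=1$ for the first and $j=2$ for the second. Define
$$\operatorname{err}(G)=\begin{cases}\frac1n\sum_{t}G(a_t)-\min_{\mathcal A}G,&j=1,\\ G(\hat a)-\min_{\mathcal A}G,&j=2,\end{cases}$$
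and set $\hat a=0$ when $j=1$. For a parameter $\ell\ge1$ and a small universal $c_*>0$, we assume
$$n\varepsilon^2\le c_*\lambda^2\ell m^2,\qquad\lambda^{j+2}\ell\le m.\tag{4}$$
In particular, $\lambda\le m$ and $n\varepsilon^2\lambda^j\le c_*m^3$. Unless stated otherwise, $\theta$ is drawn from the prior and the learner faces $G_\theta$.

**Information Bottleneck.** Let $\pi_t$ be the posterior density of $\theta$ given $\mathcal H_t$, and put
$$S_t=\nabla_W\log\pi_t(\theta),\qquad J_t=\mathbb E[S_t^\top S_t\mid\mathcal H_t].$$
Then $J_0=m^2I$. As in [13], we track the directions in which $W$ is still uncertain. Start from $Q_0=I$. Compress $J_t$ to the range of $Q_{t-1}$, and let $Q_t$ project onto the eigenvectors of this compression with eigenvalue at most $6000m^2$.

Let $(x_t,y_t,\varrho_t)$ be the features of $a_t$, and set
$$\xi_t=Wx_t-y_t,\qquad q_t=Q_{t-1}x_t,\qquad w_t=|q_t|+\varrho_t\le3,\qquad B=\frac{m^3}{\varepsilon^2\lambda^2}\ge m^3.$$
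The number $w_t$ is known before round $t$. The *truncated learner* follows the given learner until the next query would make $\sum_tw_t^2$ exceed $B$. After that it makes no observations, and its remaining actions and its output are $0$. Let $\mathcal X$ be the event that truncation occurs. The two learners coincide outside $\mathcal X$.

**Lemma 5 (Information bottleneck).** *For the truncated learner:*

*(i) $\mathbb E\operatorname{tr}(I-Q_n)\le m/1000$.*

*(ii) $|q_t|^2\,\mathbb E[\,|\xi_t|^{-2}\mid\mathcal H_{t-1}]\le C$ whenever $q_t\ne0$.*

*(iii) $\mathbb E|Q_n\nabla_u\log\pi_n(\theta)|^2\le(64+\ell/100)m^2$.*

Truncation is harmless, because a learner that spends the budget has already incurred large regret.

**Lemma 6 (Cost of the budget).** *Either $\mathbb P(\mathcal X)\le0.015$, or the given learner satisfies $\mathbb P(\operatorname{err}(G_\theta)\ge1)>1/100$.*

**Room for a Crack.** Write $v(h)=(h,\bar Wh)$, so that $|v(h)|\le4|h|$. For $k\ge2$, the seminorm
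$$\|h\|_*=\Big(|\omega_{\hat a}(v(h))|^k+\frac1n\sum_{t=1}^n|\omega_{a_t}(v(h))|^k\Big)^{1/k}$$
measures how strongly the learner has probed the fence in the direction $v(h)$. It is determined by $W$ and $\mathcal H_n$. Each $\omega_a$ has norm at most one on $V$. Hence an independent $g\sim N(0,I_m)$ satisfies
$$\mathbb E_g\|g\|_*\le(2\cdot4^kk^{k/2})^{1/k}\le8\sqrt k.\tag{5}$$

**Lemma 7 (An unprobed direction of descent).** *Suppose $k\ell\le c_*m$. For the truncated learner, with probability at least $3/4$ there is $h_0\in\mathbb R^m$ with*
$$\langle u,h_0\rangle=1,\qquad\|h_0\|_*\le\tfrac18,\qquad|h_0|\le300\sqrt\ell.$$

### 2.1 Lower Bound at Constant Confidence

**Proposition 8.** *If (3) and (4) hold with $\ell=1$, then $\mathbb P(\operatorname{err}(G_\theta)\ge1/100)>1/100$.*

*Proof.* By Lemma 6 we may assume $\mathbb P(\mathcal X)\le0.015$. Consider the truncated learner, and let $\hat u=\mathbb E[u\mid\mathcal H_n]$. Integration by parts under the posterior gives
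$$\mathbb E\operatorname{tr}Q_n=-\mathbb E\langle u-\hat u,\,Q_n\nabla_u\log\pi_n\rangle.$$
By Cauchy–Schwarz and Lemma 5, $\mathbb E|u-\hat u|^2\ge0.999^2/64.01$. Since $\mathbb E|u|^2=1/64$, we obtain $\mathbb E|\hat u|^2\le0.006^2$.

Let $\hat x=\frac1n\sum_t\chi(a_t)$ if $j=1$, and $\hat x=\chi(\hat a)$ if $j=2$. Lemma 4(b) gives
$$\operatorname{err}(G_\theta)\ge Y:=|\bar u|/4-\langle\bar u,\hat x\rangle.$$
We have $\mathbb E\langle u,\hat x\rangle=\mathbb E\langle\hat u,\hat x\rangle\le0.006$. For large $m$, also $\mathbb E|\bar u|/4\ge0.03$ and $\mathbb E|u-\bar u|\le0.001$. Thus $\mathbb EY\ge0.02$.

Since $Y\le5/16$, it follows that $\mathbb P(Y\ge0.01)\ge0.032$. Removing $\mathcal X$ leaves probability at least $0.017$ for the given learner. ∎

### 2.2 Lower Bound at High Confidence

**Proposition 9.** *Suppose (3) and (4) hold with $D=\sqrt{m/k}$, where $k\ge10\log m$ and $k\ell\le c_*m$. Then there is a pair $(\theta,v)$ such that the learner, when run on $G_{\theta,v}$, has $\operatorname{err}(G_{\theta,v})\ge1/8$ with probability at least $e^{-C_*k\ell}$.*

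*Proof.* Again we may assume $\mathbb P(\mathcal X)\le0.015$, since otherwise Lemma 6 gives the claim with $v=0$. Run the given learner on $G_\theta$. With probability at least $1/2$, the event $\mathcal G$ holds and the vector $h_0$ of Lemma 7 exists. Condition on such an outcome.

*Choosing the crack.* Independently draw $h\sim N(0,\sigma^2I)$ with $\sigma=1/(256\sqrt k)$. By (5) and Markov's inequality, the symmetric set
$$A=\big\{h:\ \|h\|_*\le\tfrac18,\ \ |h|\le2\sigma\sqrt m,\ \ |\langle u,h\rangle|\le\tfrac12\big\}$$
has probability at least $1-\frac14-\frac14-\sigma^2/4\ge\frac13$. Symmetry gives
$$\mathbb P(h\in h_0+A)=e^{-|h_0|^2/2\sigma^2}\,\mathbb E\big[\mathbf 1_A(h)\cosh(\langle h,h_0\rangle/\sigma^2)\big]\ge\tfrac13e^{-Ck\ell}.$$
Every $h\in h_0+A$ satisfies $\|h\|_*\le1/4$. For small $c_*$, it also satisfies
$$\langle\bar u,h\rangle\ge\tfrac12,\qquad|v(h)|\le D,\tag{6}$$
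because $4(2\sigma\sqrt m+300\sqrt\ell)\le\sqrt{m/k}$.

By Fubini's theorem, we can fix $(\theta,h)$ satisfying (6) such that the transcript event $\mathcal E=\{\|h\|_*\le1/4\}$ has
$$\mathbb P_0(\mathcal E)\ge\tfrac16e^{-Ck\ell}.$$
Here $\mathbb P_0$ is the law of the transcript under $G_\theta$. Put $v=v(h)$, and let $\mathbb P_1$ be the law under $G_{\theta,v}$.

*The learner fails on $\mathcal E$.* By (6) and Lemma 4(d), $v\in\mathcal A$ and $G_{\theta,v}(v)\le-1/2$. On $\mathcal E$, the output and all but $2^{-k}n$ of the queries satisfy $\omega_a(v)\le1/2$. At those points $G_{\theta,v}=G_\theta\ge-1/4$. Hence $\operatorname{err}(G_{\theta,v})\ge1/8$ on $\mathcal E$.

*Change of measure.* Let $\Delta_t=\varepsilon(G_\theta-G_{\theta,v})(a_t)$. On $\mathcal E$, Lemma 4(d) and (4) give
$$\sum_t\Delta_t^2\le2^{-k}n\cdot4\varepsilon^2\lambda^2m\le4\cdot2^{-k}m^5\le1.$$
Under $\mathbb P_1$, the likelihood ratio is $L=d\mathbb P_0/d\mathbb P_1=\exp(\sum_t\Delta_tZ_t-\frac12\sum_t\Delta_t^2)$. The variable $L^2\exp(-\sum_t\Delta_t^2)$ has mean one, so $\mathbb E_1[L^2\mathbf 1_{\mathcal E}]\le e$. Cauchy–Schwarz now yields
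$$\mathbb P_1(\mathcal E)\ge\mathbb P_0(\mathcal E)^2/e\ge e^{-C_*k\ell}.\qquad∎$$

### 2.3 Completing the Proofs: Choosing the Parameters

Let $\varepsilon\le1/(5C_0)$ and $\Gamma=(5C_0\varepsilon)^{-2}\ge1$, so that (3) reads $\lambda^2D^2\le\Gamma$. Put $\nu=2/(j+2)$ and
$$\Psi_1=\min\{\Gamma m^2,\ m^{2+\nu}\},\qquad\Psi_2=\min\{\Gamma ms,\ m^{2+\nu}(s/\log m)^{1-\nu}\}.$$
We claim that if $n\varepsilon^2\le c\max\{\Psi_1,\Psi_2\}$, then some member of the family has $\operatorname{err}\ge1/100$ with probability greater than $\delta$.

For $\Psi_1$, apply Proposition 8 with $D=\ell=1$ and $\lambda^2=\min\{\Gamma,m^\nu\}$.

For $\Psi_2$, let $\bar s=c_1s$, where $c_1$ is small enough that $C_*\bar s<s$ and $\bar s\le c_*m$. Set
$$k=\max\{10\log m,\ m/\Gamma\}.$$
If $k>\bar s$, then either $s\le C\log m$ or $\Gamma s\le Cm$. In both cases $\Psi_2\le C\Psi_1$, and the previous case applies. Otherwise take
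$$\ell=\bar s/k,\qquad D^2=m/k,\qquad\lambda^2=\min\{\Gamma k/m,\ (m/\ell)^\nu\}\ge1.$$
Then (3) holds and $\lambda^{j+2}\ell\le m$. If $k=m/\Gamma$, then $\lambda=1$ and $\lambda^2\ell m^2=\Gamma m\bar s$. If $k=10\log m$, then $\lambda^2\ell m^2=\min\{\Gamma m\bar s,\ m^{2+\nu}\ell^{1-\nu}\}$.

Either way $\lambda^2\ell m^2$ is at least a constant times $\Psi_2$, so (4) holds for small $c$. Proposition 9 gives failure probability at least $e^{-C_*\bar s}>\delta$. This proves the claim.

**Proof of Theorem 1.** Use the claim with $j=2$ and with $100\varepsilon$ in place of $\varepsilon$. ∎

**Proof of Theorem 2.** Use the claim with $j=1$. Take $\varepsilon$ to be a small constant times the larger of
$$\min\{1,\ \sqrt d\,n^{-1/4},\ d^{4/3}n^{-1/2}\}\quad\text{and}\quad\min\{1,\ (ds/n)^{1/4},\ d^{4/3}(s/\log d)^{1/6}n^{-1/2}\}.$$
Then $R_n\ge n\varepsilon/100$ with probability greater than $\delta$. ∎

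## 3 Proofs of Main Lemmas

### 3.1 Proof of Lemma 3

We use three classical results.

- *Rogers–Shephard* [15]: $\operatorname{vol}(K-K)\le4^d\operatorname{vol}K$.
- *Quotient of a subspace* [9; 14, Ch. 8]: for a symmetric convex body $L\subset\mathbb R^d$, there are a linear surjection $T$, a subspace $V_1$ of its range with $\dim V_1\ge d/2$, and a centered ellipsoid $E\subset V_1$ with $E\subseteq TL\cap V_1\subseteq C_1E$.
- *Volume ratio* [17; 14, Ch. 6]: suppose a symmetric convex body $M\subset\mathbb R^r$ contains a centered ellipsoid $E$, and $\operatorname{vol}M\le A^r\operatorname{vol}E$. Then for each $i\le r/2$, some $i$-dimensional subspace $V$ satisfies $M\cap V\subseteq(4\pi A)^2E$.

Milman and Pajor [10] extended the second result to nonsymmetric bodies. We give a derivation because we also need to control $K-K$.

The function $z\mapsto\operatorname{vol}(K\cap(2z-K))$ is supported on $K$ and has integral $2^{-d}(\operatorname{vol}K)^2$. After translating $K$, the body $L=K\cap(-K)$ therefore has volume at least $2^{-d}\operatorname{vol}K$. Hence $\operatorname{vol}(K-K)\le8^d\operatorname{vol}L$.

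Take a maximal family of disjoint translates of $L/2$ with centers in $K-K$. They lie in $\frac32(K-K)$, so there are at most $24^d$ of them. The corresponding translates of $L$ cover $K-K$.

Apply the second result to $L$. A translate of $TL$ that meets $V_1$ at a point $z$ lies in $z+2TL$. Its intersection with $V_1$ therefore lies in $z+2C_1E$. Thus $M=T(K-K)\cap V_1$ contains $E$ and is covered by $24^d$ translates of $2C_1E$.

The third result now applies with $A=2\cdot24^2C_1$ and $i=2m$. Take $\mathbb B_V=E\cap V$. ∎

### 3.2 Proof of Lemma 5

The posterior is a Gaussian density times a bounded Lipschitz likelihood, which justifies the integrations by parts in this paper. At the true parameter,
$$S_t=-mW+\varepsilon\sum_{i\le t}Z_i\nabla_WG_\theta(a_i),\qquad\nabla_u\log\pi_t=-64mu+\varepsilon\sum_{i\le t}Z_i\nabla_uG_\theta(a_i).$$
Rounds after truncation are omitted from such sums.

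**Codimension.** The process
$$M_t=-mW+\varepsilon\sum_{i\le t}Z_i\nabla_WG_\theta(a_i)Q_{i-1}$$
is a martingale for the filtration $\sigma(\theta,\mathcal H_t)$. By Lemma 4(c), the budget and (4),
$$\mathbb E\|M_n\|_F^2\le m^3+\varepsilon^2\big(2\lambda^2B+2n+4\lambda^2n\,\mathbb P(\mathcal G^c)\big)\le6m^3.$$
The projections $P_t=Q_{t-1}-Q_t$ are mutually orthogonal and $\mathcal H_t$-measurable, and $S_tP_t=M_tP_t$. The definition of $Q_t$ and Jensen's inequality give
$$6000m^2\,\mathbb E\operatorname{tr}P_t\le\mathbb E\|M_tP_t\|_F^2\le\mathbb E\|M_nP_t\|_F^2.$$
Summing over $t$ proves (i).

**Anti-concentration.** Condition on $\mathcal H_{t-1}$ and drop the index $t$. For $\zeta>0$, consider the vector field $U(W)=\xi q^\top/(|\xi|^2+\zeta)$. Since $\langle q,x\rangle=|q|^2$,
$$\operatorname{div}_WU=|q|^2\Big(\frac m{|\xi|^2+\zeta}-\frac{2|\xi|^2}{(|\xi|^2+\zeta)^2}\Big)\ge\frac{(m-2)|q|^2}{|\xi|^2+\zeta}.$$
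Let $I_\zeta=\mathbb E(|\xi|^2+\zeta)^{-1}$. Integration by parts and Cauchy–Schwarz give
$$(m-2)|q|^2I_\zeta\le-\mathbb E\frac{\xi^\top S_{t-1}q}{|\xi|^2+\zeta}\le\sqrt{I_\zeta\cdot q^\top J_{t-1}q}\le\sqrt{6000\,I_\zeta}\;m|q|.$$
Thus $|q|^2I_\zeta\le C$. Letting $\zeta\downarrow0$ proves (ii).

**Information about $u$.** Because $Q_nQ_{t-1}=Q_n$,
$$|Q_n\nabla_u\log\pi_n|\le\Big|-64mu+\varepsilon\sum_tZ_tQ_{t-1}\nabla_uG_\theta(a_t)\Big|.$$
The right side has second moment $64m^2+\varepsilon^2\sum_t\mathbb E|Q_{t-1}\nabla_uG_\theta(a_t)|^2$.

By (ii), $\mathbb E[|q_t|^2\mathbf 1\{|\xi_t|\le20/\lambda\}]\le C/\lambda^2$. Lemma 4(c) then bounds each summand by $C/\lambda^2+36\,\mathbb P(\mathcal G^c)$, which is $O(\lambda^{-2})$. Part (iii) follows from (4) when $c_*$ is small. ∎

### 3.3 Proof of Lemma 6

If $j=2$, then $9n\le B$ and $\mathcal X$ is empty. So let $j=1$.

Put $e_t=|\xi_t|+\varrho_t$, and let sums run over the rounds of the truncated learner with $w_t>0$. Lemma 5(ii) gives $\mathbb E[w_t/e_t\mid\mathcal H_{t-1}]\le C$. Therefore
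$$\mathbb E\sum_tw_t^4/e_t\le C\,\mathbb E\sum_tw_t^3\le3CB.$$
With probability at least $0.999$, the sum on the left is at most $C_2B$.

On $\mathcal X$ we have $\sum_tw_t^2\ge B-9\ge B/2$. When both events occur, Cauchy–Schwarz gives
$$\sum_te_t\ge\frac{(\sum_tw_t^2)^2}{\sum_tw_t^4/e_t}\ge\frac B{4C_2}.$$
The given learner plays these same rounds, and its other rounds have nonnegative regret. If $\mathcal G$ also holds, Lemma 4(b) yields
$$n\operatorname{err}(G_\theta)\ge\frac{\lambda B}{16C_2}-n\ge n,$$
since $\lambda B\ge n/c_*$. Hence $\mathbb P(\operatorname{err}(G_\theta)\ge1)\ge\mathbb P(\mathcal X)-0.002$. ∎

### 3.4 Proof of Lemma 7

Let $\mathcal C\subset\mathbb R^m$ be the compact convex set with support function $8\|\cdot\|_*$, and put $\eta=1/(300\sqrt\ell)$. If $\operatorname{dist}(u,\mathcal C)>\eta$, separation gives a unit vector $e$ with $\langle u,e\rangle\ge8\|e\|_*+\eta$. Then $h_0=e/\langle u,e\rangle$ has the required properties. It remains to show that $\operatorname{dist}(u,\mathcal C)\le\eta$ has probability at most $1/4$.

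Condition on $W$ and $\mathcal H_n$, which fixes $\mathcal C$ and $Q_n$. Let $P_{\mathcal C}$ be the Euclidean projection onto $\mathcal C$. With $\tau=\eta/\sqrt m$, define
$$\Phi(u)=\mathbb E_gP_{\mathcal C}(u+\tau g),\qquad\varphi(u)=\Big(1-\frac{\operatorname{dist}(u,\mathcal C)}{2\eta}\Big)_+.$$
The map $P_{\mathcal C}$ is the gradient of a convex function, so $\nabla\Phi\succeq0$. Gaussian integration by parts and (5) give
$$\operatorname{tr}\nabla\Phi(u)=\tau^{-1}\mathbb E_g\langle P_{\mathcal C}(u+\tau g),g\rangle\le64\sqrt k/\tau\le m/4,$$
where the last step uses $k\ell\le c_*m$.

On the support of $\varphi$, we have $|u-\Phi(u)|\le2\eta+\tau\sqrt m=3\eta$. Also $|\nabla\varphi|\le1/(2\eta)$. The field $U(u)=\varphi(u)Q_n(u-\Phi(u))$ therefore satisfies
$$\operatorname{div}U\ge\varphi\,(\operatorname{tr}Q_n-m/4)-\tfrac32\ge\tfrac34m\varphi-\operatorname{tr}(I-Q_n)-\tfrac32.$$
Integrate by parts in $u$, and then average over $W$ and $\mathcal H_n$. Lemma 5(iii) gives
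$$\mathbb E\operatorname{div}U\le3\eta\,\mathbb E|Q_n\nabla_u\log\pi_n|\le0.081m.$$
Together with Lemma 5(i), this shows that $\mathbb E\varphi\le0.12$ for large $m$. Hence $\mathbb P(\operatorname{dist}(u,\mathcal C)\le\eta)\le2\,\mathbb E\varphi<1/4$. ∎

## 4 Discussion

We first identify bodies on which Theorem 2 is sharp. We then pass to smooth, strongly convex losses, and close with what remains open.

### 4.1 Tightness at Intermediate Horizons

The next bound comes from the algorithm of [4] with a product kernel.

**Proposition 10.** *Suppose $[-1,1]^d\subseteq K\subseteq\sqrt d\,\mathbb B^d$, which holds after scaling for every $\ell_p$ ball with $2\le p\le\infty$. For $d^2\le n\le d^{10/3}$, the minimax expected regret over $\mathcal F(K)$ is $\Theta(\sqrt d\,n^{3/4})$.*

*Proof.* Theorem 2 gives the lower bound. For the upper bound, put $\eta=\sqrt d\,n^{-1/4}\le1$. Let $U$ have independent coordinates with density $\cos^2(\pi t/2)$ on $[-1,1]$.

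The function $F(z)=\mathbb Ef((1-\eta)z+\eta U)$ is convex on $K$, and $\min F\le\min f+\eta$. Play $(1-\eta)z_t+\eta U_t$. The vector with coordinates $\frac{1-\eta}\eta r_t\,\pi\tan(\pi U_{t,i}/2)$ has mean $\nabla F(z_t)$ and second moment at most $2\pi^2d/\eta^2$.

Projected stochastic gradient descent from $z_1=0$ thus has expected regret at most $\eta n+\sqrt2\pi d\sqrt n/\eta\le6\sqrt d\,n^{3/4}$. ∎

### 4.2 Extension to Smooth and Strongly Convex Losses

**Theorem 11 (Dependence on the Condition Number).** *Let $d,\kappa\ge C$, $0<\alpha\le1/2$ and $n\ge Cd^4/\alpha^2$. Consider losses on the Euclidean unit ball that are $1$-Lipschitz and $\alpha$-strongly convex, with $\kappa\alpha$-Lipschitz gradient. Their minimax expected regret is at least*
$$c\,d\sqrt n\,\min\{\sqrt\kappa,\ d^{1/3}\}.$$

For $\kappa\le d^{2/3}$, this is the rate $\widetilde O(d\sqrt{\kappa n})$ of Hazan and Levy [6], up to logarithms. The lower bound of [16] does not grow with $\kappa$.

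*Proof.* Take $m=\lfloor d/2\rfloor$, $X=V=\mathbb R^{2m}$, and let $T$ be a coordinate projection. Then $C_0=2$, $\varrho=0$ and $\phi^\uparrow=\phi$, and $G_\theta$ is $2\lambda$-Lipschitz. Its Moreau envelope
$$G^\circ_\theta(a)=\min_b\{G_\theta(b)+1000\lambda^2|a-b|^2\}$$
is convex, $2\lambda$-Lipschitz and $2000\lambda^2$-smooth. It satisfies $0\le G_\theta-G_\theta^\circ\le1/1000$. The minimum may be restricted to $|a-b|\le1/(1000\lambda)$.

The envelope also satisfies Lemma 4(c). If $|a|\ge3$, every such $b$ has $|b|\ge2$, so there is no dependence on $\theta$. If $|a|<3$, then $|b^1|\le4$ and $|Qb^1|\le|Qx|+1/\lambda$, which gives the derivative bounds as in Appendix A. Finally, suppose $|Wx-y|>20/\lambda$ on $\mathcal G$. At every such $b$ the tube branch then exceeds $3$ and the signal is at most $1$, so $\nabla_uG_\theta^\circ(a)=0$.

The proofs of Lemmas 5 and 6 and of Proposition 8 use the observed mean only through Lemma 4(c). Their conclusion about $\operatorname{err}(G_\theta)$ therefore holds when the learner observes $G_\theta^\circ$. Set
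$$\lambda=\min\big\{\sqrt{\kappa/(2\cdot10^6)},\ m^{1/3}\big\},\qquad\varepsilon=\sqrt{c_*}\,\lambda m/\sqrt n,\qquad D^2=500\alpha/\varepsilon,$$
$$f(a)=\varepsilon G_\theta^\circ(DTa)+\tfrac\alpha2|a|^2.$$
Then (4) holds with $\ell=1$. The assumption on $n$ gives $D\ge1$ and $10\varepsilon\lambda D\le1$, so (3) holds too. The loss $f$ is $1$-Lipschitz and $\alpha$-strongly convex, with smoothness $(10^6\lambda^2+1)\alpha\le\kappa\alpha$.

The quadratic term is known to the learner and carries no information. By Lemma 4(b), $G_\theta$ has a minimizer in $\mathbb B_V$. At its least-norm preimage under $DT$, the quadratic term is at most $\varepsilon/1000$. Hence $R_n\ge n\varepsilon(\operatorname{err}(G_\theta)-0.002)$, and Proposition 8 finishes the proof. ∎

### 4.3 Limitations of the Construction and Open Questions

1. *Expected regret on the ball.* We do not raise the exponent $4/3$ in that setting. The larger bounds here require $\log(1/\delta)\gg\log d$.
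2. *The factor $\log d$.* It arises because the crack must escape all but a polynomially small fraction of the queries. At $s=d$, the bound of [7] is larger than ours by $(\log d)^{1/6}$. We do not know whether the factor can be removed for all $s$.
3. *Upper bounds.* At $s=d$ and long horizons, Theorem 2 matches the algorithm of [7] up to logarithms. We prove no matching long-horizon upper bound for smaller $s$.

**Conjecture 12.** *For $n\ge d^C$ and $e^{-d}\le\delta\le1/100$, the minimax regret at confidence $1-\delta$ is $d^{4/3}\sqrt n\,\log^{1/6}(1/\delta)$ on every convex body, up to powers of $\log n$.*

## References

1. A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.
2. A. Bakhtiari, T. Lattimore, C. Szepesvári. Thompson sampling for bandit convex optimisation. COLT, 2025.
3. V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.
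4. A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA, 2005.
5. H. Fokkema, D. van der Hoeven, T. Lattimore, J. Mayo. Online Newton method for bandit convex optimisation. COLT, 2024.
6. E. Hazan, K. Levy. Bandit convex optimization: towards tight bounds. NeurIPS, 2014.
7. L. He, L. Zhang. Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942.
8. T. Lattimore, A. György. A second-order method for stochastic bandit convex optimisation. COLT, 2023.
9. V. Milman. Almost Euclidean quotient spaces of subspaces of a finite-dimensional normed space. Proc. Amer. Math. Soc. 94, 1985.
10. V. Milman, A. Pajor. Entropy and asymptotic geometry of non-symmetric convex bodies. Adv. Math. 152, 2000.
11. mt0-svg. Optimal regret for adversarial bandit convex optimisation in polynomial time. Zenodo, 2026 (as described in [7]).
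12. Nguyen Duc Hai, Do Ngoc Tuan. On the hidden geometry and minimax regret in stochastic bandit convex optimization. arXiv:2612.50388.
13. N. Rajaraman, Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652.
14. G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.
15. C. A. Rogers, G. C. Shephard. The difference body of a convex body. Arch. Math. 8, 1957.
16. O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT, 2013.
17. S. Szarek, N. Tomczak-Jaegermann. On nearly Euclidean decomposition for some classes of Banach spaces. Compositio Math. 40, 1980.

## Appendix A: Properties of the Convex Function Family

We prove Lemma 4.

**The extension.** Let $\phi$ be convex and $1$-Lipschitz on $V$. By (1), every $b\in V$ satisfies $|b-\Pi a|\le p(a-b)$. Hence
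$$\phi(b)+2p(a-b)\ge\phi(\Pi a)+p(a-b).$$
Comparing with the choice $b=\Pi a$ gives
$$\phi(\Pi a)+\varrho(a)\le\phi^\uparrow(a)\le\phi(\Pi a)+2\varrho(a).\tag{7}$$
It also shows that every minimizer lies in
$$\{b\in V:\ |b-\Pi a|\le2\varrho(a)\}.\tag{8}$$
In particular, $\phi^\uparrow=\phi$ on $V$. As an infimal convolution with $2p$, the function $\phi^\uparrow$ is convex and satisfies $\phi^\uparrow(a)-\phi^\uparrow(a')\le2p(a-a')$.

Both $\phi_u$ and $\phi_W$ are $1$-Lipschitz and bounded above by $|\cdot|$. Therefore
$$\max\{\phi_u^\uparrow,\phi_W^\uparrow\}\le N\le2p.\tag{9}$$
By (7), $N(a)\ge|\Pi a|+\varrho(a)$, which gives the bounds on the features.

**Part (a).** The function $N_v$ is a maximum of affine functions whose linear parts are at most $2p$, and $N_v\le N$. Convexity, the upper bound and the increment bound follow branch by branch. The lower bound holds because $\phi_W^\uparrow\ge0$.

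**Part (b).** If $N(a)\ge1$, the fence branch is nonnegative. Otherwise (7) gives $\phi_u^\uparrow(a)\ge-\langle\bar u,x\rangle$. This proves the first bound.

Next, let $e$ be a unit vector with $\langle\bar u,e\rangle=|\bar u|$, and put $b=(e,\bar We)/4$. Then $|b|\le0.8$. The three branches at $b$ are $-|\bar u|/4$, $-1$ and at most $-0.4$. So $G_\theta(b)=-|\bar u|/4$.

The last bound is (7) applied to $\phi_W$ when $N(a)<3$. It follows from (a) otherwise.

**Part (c).** If $N(a)\ge2$, then (9) shows that the fence attains the maximum, so $G_\theta(a)$ does not depend on $\theta$.

Now let $N(a)<3$. The set (8) does not depend on $\theta$, and its points satisfy $|b^1|\le6$ and $|Qb^1|\le|Qx|+2\varrho$. Minima and maxima preserve Lipschitz bounds, and the two parameter projections are $1$-Lipschitz. This gives the global bounds.

On $\mathcal G$, a small perturbation $HQ$ of $W$ changes $G_\theta(a)$ by at most $\frac\lambda4\|H\|_F(|Qx|+2\varrho)$. A small perturbation $Qh$ of $u$ changes it by at most $|h|(|Qx|+2\varrho)$.

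Moreover, $\nabla_uG_\theta(a)=0$ unless $\lambda\phi_W^\uparrow(a)-1\le\phi_u^\uparrow(a)$. By (7) and (9), that inequality forces $|Wx-y|\le16/\lambda$ and $\varrho\le4/\lambda$. Both derivative bounds follow.

**Part (d).** Every linear $\omega\le N$ satisfies $\omega(v)\le|v|$, so $N-|v|\le N_v\le N$. If $\omega_a(v)\le1/2$, choosing $\omega=\omega_a$ gives $N_v(a)=N(a)$.

Finally, $N_v(v)\le1/2$ by definition. At $v=(h,\bar Wh)$, the three branches of (2) are therefore $-\langle\bar u,h\rangle$, $-1$ and at most $-\lambda$. Each is at most $-1/2$. ∎
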